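# The spiked matrix model with a learned linear generative prior: recovering the spike is equivalent to estimating its covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known generative prior allows one to recover the spike of a spiked Wigner matrix at noise levels where principal component analysis fails. We study the case where the generator is seen only through $n=\gamma p$ examples, $p$ being the dimension. For linear generators, that is, centered Gaussian priors with bounded covariance $\Sigma$, we give reductions in both directions between recovering the spike and estimating $\Sigma$. They run in polynomial time in the real-number model, use $\varepsilon p$ extra examples for any $\varepsilon>0$, and lose nothing in the noise level. Hence, for every ensemble along which $\|\Sigma\|_F^2/p$ converges and for all but countably many $\gamma$, learning the prior lowers the weak recovery threshold by exactly the best achievable squared error on $\Sigma$, per dimension. This holds for both the statistical and the polynomial-time threshold. For rotationally invariant ensembles, under a mild rank condition met by Gaussian weights of any fixed depth, we compute the optimal overlap for every $\gamma$ and reach it with a spectral method. The guarantee for this method, but not the converse, extends to non-linear generators with bounded covariance and concentrated quadratic forms.

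---

Principal component analysis (PCA) finds a normalized rank-one spike in Wigner noise of variance $\Delta$ only when $\Delta<1$. Aubin (2020, Chap. 9), following Aubin et al. (2019), showed that a generative prior moves this threshold. For a spike $v=Wz/\sqrt k\in\mathbb R^p$ with Gaussian $W$ and $z$, the threshold becomes $1+\alpha$, where $\alpha=p/k$. It is reached by a spectral method, LAMP, which returns the leading eigenvector of $\Sigma(Y/\sqrt p-I)$. Here $Y$ is the observed matrix and $\Sigma$ is the covariance of the spike.

That analysis gives the generator to the statistician. In the Fashion-MNIST experiment that closes the chapter, $\Sigma$ is replaced by an empirical covariance, without a guarantee. This suggests the following question.

> *How much of the advantage of a generative prior survives when the prior must be learned from examples, and can learning bring back a computational gap?*

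With proportionally many examples, $\Sigma$ cannot in general be estimated consistently. The law of the spike given the examples is a mixture over order $p^2$ unknown parameters, and a good algorithm need not form any estimate of $\Sigma$. We show that, for linear generators, such an estimate can nevertheless be extracted from any algorithm, and that LAMP run with it does as well.

## 1. Model and studied regime

We observe

$$Y=\frac1{\sqrt p}\,vv^\top+\sqrt\Delta\,\xi, \tag{1}$$

where $\xi$ is a symmetric Gaussian matrix with $\mathbb E\,\xi_{ij}^2=1+\delta_{ij}$. The spike is drawn from an unknown prior $P_v$. We also receive $n=\lfloor\gamma p\rfloor$ independent *examples* from $P_v$. The parameters $\gamma,\Delta>0$ are fixed and $p\to\infty$.

An estimator returns a unit vector $\hat u$, with *overlap*

$$Q(\hat u)=(\hat u\cdot v)^2/p .$$

*Weak recovery* means $\liminf\mathbb E\,Q>0$.

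We write $\tau(M)=\operatorname{tr}(M)/p$, $\langle A,M\rangle=\operatorname{tr}(AM)$, and $\|\cdot\|$ for the operator norm. "With high probability" (w.h.p.) means with probability tending to one. Polynomial time refers to the real-number model, with Gaussian sampling and symmetric eigendecomposition as primitives.

### 1.1 Considered generative models

Fix $B\ge2$ and consider the convex set

$$\mathcal K=\{K:\ 0\preceq K\preceq BI,\ \ |\tau(K)-1|\le p^{-1/2}\}.$$

**Linear generators.** These are the priors $\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal K$. A linear network of fixed depth, with proportional widths and normalized Gaussian weights, is of this form w.h.p. for $B$ large enough.

**General priors.** Our algorithmic results need only the following hypothesis.

**(H)** The matrix $\Sigma=\mathbb E\,vv^\top$ lies in $\mathcal K$, and $\sup_{\|M\|\le1}\mathbb E\,(v^\top Mv-\operatorname{tr}M\Sigma)^2=o(p^2)$.

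By the Poincaré inequality, (H) holds for every centered and normalized generator with Gaussian input and bounded Lipschitz constant, whether trained or random.

### 1.2 Summary of main contributions

**(i) An equivalence.** A covariance estimate yields a spectral algorithm for any prior satisfying (H) (Theorem 1). For linear generators, any algorithm, used as a black box, yields a covariance estimate of matching quality (Theorem 2).

**(ii) Statistical and algorithmic thresholds.** For an ensemble of linear generators with $\tau(\Sigma^2)\to m_2$, each threshold equals $m_2$ minus the corresponding error on $\Sigma$, for all but countably many $\gamma$ (Corollary 3). No complexity conjecture is used.

**(iii) The learning curve.** For rotationally invariant linear generators satisfying a rank condition, we compute the optimal overlap and show that there is no hard phase (Theorem 4). For one Gaussian layer with $n=k=p$, the threshold is $\frac13+\frac{9\sqrt3}{4\pi}\approx1.574$. It is $1$ for PCA and $2$ for a known generator.

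### 1.3 Related works

Propositions 5 and 6 below are versions of known results. For Wishart covariances see Aubin et al. (2019). For related models with known structure see Behne and Reeves (2022), Pak et al. (2023), Mergny et al. (2024) and Yang et al. (2026). We include proofs because we need these statements for all covariances. They use the secular equation of Benaych-Georges and Nadakuditi (2011) and the area argument of Deshpande and Montanari (2014).

The shrinkage function in Theorem 4 is due to Ledoit and Péché (2011); see also Bun et al. (2017). Under regularity assumptions, Ding et al. (2024) give finer results than our Lemma 8. Re-estimating eigenvalues on held-out data goes back to Abadir et al. (2014) and Lam (2016).

The main new step is Theorem 2. Its outer loop is the boosting argument of Trevisan et al. (2009), in which any distinguisher is used to improve a model. Each round costs us fresh examples, so the improvement per round must be an arbitrarily large constant. We obtain this from Gaussian versions of the level-1 and level-2 inequalities (O'Donnell, 2014). We know of no earlier exact threshold for (1) with a prior learned from proportionally many examples.

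## 2. Main technical results

### 2.1 The score of a covariance estimate

For $q\ge0$, $K\succeq0$ and symmetric $R$, define

$$h_q(K)=\tau\big(K^2(\Delta+qK)^{-1}\big),\qquad J_q(R;K)=\tau\big((2R-qR^2)K\big)-\Delta\,\tau(R^2).$$

Expanding $\|(\Delta+qK)^{1/2}R-(\Delta+qK)^{-1/2}K\|_F^2\ge0$ gives

$$J_q(R;K)\le h_q(K),\quad\text{with equality at }R=K(\Delta+qK)^{-1}. \tag{2}$$

We call $J_q(R;\Sigma)$ the *score* of $R$. At $q=0$ it measures the squared error on $\Sigma$:

$$\Delta\,J_0(K/\Delta;\Sigma)=\tau(\Sigma^2)-\tau\big((K-\Sigma)^2\big). \tag{3}$$

For $q>0$, the quantity $\tau(\Sigma)-qJ_q(R;\Sigma)$ is the error per coordinate of the linear denoiser $qR$ at noise variance $\Delta/q$.

Let $q^\star(K)$ be the positive root of $h_q(K)=1$ if $\tau(K^2)>\Delta$, and $0$ otherwise. For a distribution $\nu$ on $[0,B]$ with mean one, set $h_q(\nu)=\int\sigma^2/(\Delta+q\sigma)\,d\nu$ and define $q^\star(\nu)\in[0,1)$ in the same way. It is continuous in $\nu$ and $\Delta$.

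### 2.2 The two reductions

> **Algorithm 1 (calibrated LAMP).**
> **Input:** $Y$, a symmetric matrix $R$, one fresh example $x$, a bin width $\kappa=2^{-l}$.
> 1. Cut $[-1/\kappa,1/\kappa)$ into bins $[j\kappa,(j+1)\kappa)$, and put the rest of the line in one more bin. Let $P_j$ be the non-zero spectral projectors of $R$ on the bins.
> 2. Set $K=\sum_j\min\{B,\ |P_jx|^2/\operatorname{tr}P_j\}\,P_j$.
>
> **Output:** the unit eigenvector $\hat u$ of $K(Y/\sqrt p-I)$ with the largest eigenvalue.

**Theorem 1 (From the covariance to the spike).** *Fix $q\in[0,1)$ and $\eta,C>0$. Assume (H), $\|R\|\le C$ and $J_q(R;\Sigma)\ge1+\eta$. If $\kappa$ is small enough in terms of $\eta,C,\Delta,B$, then w.h.p. Algorithm 1 gives*

$$Q(\hat u)\ge q+\eta\Delta^2/(4B^3).$$

**Theorem 2 (From the spike to the covariance).** *Fix $q\in[0,1)$ and $\eta,\varepsilon\in(0,1)$, and let $c=\eta/(32(\Delta+2B)^2)$. There is a randomized polynomial-time procedure that uses at most $\varepsilon p$ samples of $\mathcal N(0,\Sigma)$ and black-box calls to an estimator $\mathcal A:Y\mapsto\hat u$. It either gives up or returns a symmetric $R$ with $\|R\|\le B/\Delta$. Uniformly in $\Sigma\in\mathcal K$ and in $\mathcal A$:*

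*(a) The probability that it returns an $R$ with $J_q(R;\Sigma)<1+c$ tends to zero.*

*(b) If $\mathbb P\big(Q(\mathcal A(Y))\ge q+\eta\big)\ge\eta$ for $v\sim\mathcal N(0,\Sigma)$, then for large $p$ it gives up with probability at most $\varepsilon$.*

For linear generators, an overlap above $q$ and a score above $1$ can thus be converted into each other. In particular, any estimator can be replaced by LAMP with a learned matrix, at an arbitrarily small cost in overlap and in $\gamma$.

### 2.3 Statistical and algorithmic thresholds

Draw $\Sigma$ from any sequence of distributions on $\mathcal K$ such that $\tau(\Sigma^2)\to m_2$ in probability, and let $P_v=\mathcal N(0,\Sigma)$. With $\lfloor\gamma p\rfloor$ examples, define:

- $\Delta_{\rm IT}(\gamma)$, the supremum of the noise levels at which some estimator achieves weak recovery;
- $e_{\rm IT}(\gamma)$, the infimum of the numbers $e$ such that some estimator $K$ of the covariance satisfies $\liminf\mathbb P\big(\tau((K-\Sigma)^2)\le e\big)>0$.

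Define $\Delta_{\rm alg}$ and $e_{\rm alg}$ in the same way with polynomial-time estimators. Both $e_{\rm IT}$ and $e_{\rm alg}$ are non-increasing, so they have at most countably many discontinuities.

**Corollary 3.** *At every continuity point of $e_{\rm IT}$, respectively of $e_{\rm alg}$,*

$$\Delta_{\rm IT}(\gamma)=m_2-e_{\rm IT}(\gamma),\qquad \Delta_{\rm alg}(\gamma)=m_2-e_{\rm alg}(\gamma).$$

The threshold for a known generator is $m_2$. At common continuity points, the hard phase of the spiked problem has width exactly $e_{\rm alg}-e_{\rm IT}$. It is present if and only if covariance estimation has a computational gap.

### 2.4 The learning curve

Assume that the spectral distribution of $\Sigma$ converges to $\nu$, and let $S$ be the empirical second-moment matrix of the examples. We use two published facts.

- Under (H), the spectral distribution of $S$ converges to the same limit $\mu=\mu_\gamma$ as for Gaussian examples (Bai and Zhou, 2008). This limit is the free multiplicative convolution of $\nu$ with the Marchenko–Pastur law of ratio $1/\gamma$.
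- The measure $\mu$ has mass $1-\min(\gamma,1-\nu(\{0\}))$ at zero. On $(0,\infty)$ it has a continuous density, and its Stieltjes transform extends continuously to this half-line (Silverstein and Choi, 1995).

With $\omega(z)=\int\frac{\lambda}{z-\lambda}\,d\mu(\lambda)$, the Ledoit–Péché function is

$$s(\lambda)=\frac{\lambda}{|1+\omega(\lambda+i0)/\gamma|^2}\qquad(\lambda>0). \tag{4}$$

If $\mu$ has an atom at zero, $s(0)$ is fixed by $\int s\,d\mu=1$. Let $\nu_\gamma$ be the law of $s(\lambda)$ under $\mu$.

**Theorem 4 (Optimal overlap with a learned prior).** *Let $\gamma,\eta>0$.*

*(a) For every prior satisfying (H) with limiting spectrum $\nu$, Algorithm 1 with $R=S$, one example held out and $\kappa$ small enough gives $Q\ge q^\star(\nu_\gamma)-\eta$ w.h.p.*

*(b) Let $P_v=\mathcal N(0,\Sigma)$, where $\Sigma\in\mathcal K$ has a rotationally invariant law, limiting spectrum $\nu$, and $\operatorname{rank}(\Sigma)/p\to1-\nu(\{0\})$. Then every estimator has $Q\le q^\star(\nu_\gamma)+\eta$ w.h.p. In particular,*

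$$\Delta_{\rm IT}(\gamma)=\Delta_{\rm alg}(\gamma)=\int s(\lambda)^2\,d\mu(\lambda).$$

Apart from the choice of $\kappa$, the algorithm needs neither $\nu$ nor $\Delta$. By (b), its guarantee cannot be improved uniformly over priors with a given spectrum.

## 3. LAMP with a calibrated covariance

LAMP does not need the true covariance. It only needs a matrix $K$ that predicts how the energy of the spike is spread over the eigenspaces of $K$.

**Proposition 5.** *Let $v$ and $0\preceq K\preceq BI$ be deterministic. Assume that the spectral distribution of $K$ converges to some $\nu$ with mean one, and that*

$$\frac1p\,v^\top f(K)v\to\int\sigma f(\sigma)\,d\nu(\sigma)\quad\text{for all continuous }f. \tag{5}$$

*If $q=q^\star(\nu)>0$, the overlap of the leading eigenvector of $K(Y/\sqrt p-I)$ tends to $q$ in probability.*

*Proof.* Put $Z=\sqrt{\Delta/p}\,K^{1/2}\xi K^{1/2}$ and $w=K^{1/2}v/\sqrt p$. The LAMP matrix has the same non-zero eigenvalues as $Z-K+ww^\top$, and an eigenvector $x$ of the latter gives the eigenvector $K^{1/2}x$. For $z>0$ and $b\ge0$, let

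$$F_{z,a}(b)=a-b-\Delta\int\frac{\sigma}{z+b\sigma}\,d\nu .$$

This function is concave in $b$ and increasing in $z$. Moreover $F_{\Delta,1}(b)=b\,(h_b(\nu)-1)$. Hence $F_{\Delta,1}(q/2)>0$, and $q$ is a simple root.

**Edge of the bulk.** For a unit vector $x$ write $y=K^{1/2}x$, and let $g\sim\mathcal N(0,I_p)$. The increment variances of the process $2|y|\,g\cdot y$ exceed those of $y^\top\xi y$ by

$$2(|y|^2-|y'|^2)^2+4(|y||y'|-y\cdot y')^2\ge0 .$$

Apply the Sudakov–Fernique inequality for processes with equal means (Vitale, 2000), and then the arithmetic-geometric mean inequality. With $b=q/2$, this gives

$$\mathbb E\lambda_{\max}(Z-K)\le\mathbb E\max_x\Big[2\sqrt{\tfrac\Delta p}\,|y|\,g\cdot y-|y|^2\Big]\le\mathbb E\lambda_{\max}\Big(\frac{\Delta\,K^{1/2}gg^\top K^{1/2}}{(1-b)p}-bK\Big).$$

The last eigenvalue is below $z>0$ exactly when $\Delta\,g^\top K(z+bK)^{-1}g/p<1-b$. This holds w.h.p. if $F_{z,1}(b)>0$, which is the case for some $z<\Delta$. By uniform integrability and Gaussian concentration, $\lambda_{\max}(Z-K)\le\Delta-c_1$ w.h.p. for some $c_1>0$.

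**Resolvent.** Let $G=(z+aK-Z)^{-1}$ with $\operatorname{Im}z>0$. Gaussian integration by parts gives

$$\mathbb E[ZG]=\Delta\,\mathbb E[\tau(KG)KG]+\tfrac\Delta p\,\mathbb E[KGKG].$$

By the Poincaré inequality, $\tau(KG)$ and $w^\top Gw$ have vanishing variance. Put $b_p=a-\Delta\,\mathbb E\tau(KG)$, so that $\operatorname{Im}b_p\ge0$. Then $\mathbb EG=(z+b_pK)^{-1}+o(1)$ in operator norm. By (5), every subsequential limit $b=b(z,a)$ of $b_p$ satisfies

$$F_{z,a}(b)=0,\qquad w^\top Gw\to\phi(z,a):=\int\frac{\sigma^2}{z+b\sigma}\,d\nu. \tag{6}$$

Take $|a-1|\le c_2$ and real $z\ge\Delta-c_2$, with $c_2$ small. These points stay at a positive distance from the spectrum of $Z-aK$. The Stieltjes transforms $\tau(KG)$ and $w^\top Gw$ therefore converge there too, and (6) persists wherever $b>0$.

On this range $F_{z,a}(q/2)>0$. Since $b$ is continuous in $z$ and tends to $a$ at infinity, it stays above $q/2$. By concavity it is the unique root above $q/2$. This identifies the limit, which is smooth near $(\Delta,1)$ and satisfies $b(\Delta,1)=q$.

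**Outlier.** We have $\phi(\Delta,1)=h_q(\nu)=1$, and $\phi$ is strictly decreasing in $z$. The top eigenvalue $z_p$ of $Z-K+ww^\top$ therefore solves $w^\top Gw=1$ at $a=1$, and $z_p\to\Delta$. Its eigenvector is $x=Gw$. Hence

$$\frac{v\cdot K^{1/2}x}{\sqrt p}=1,\qquad |K^{1/2}x|^2=w^\top GKGw=-\partial_a(w^\top Gw).$$

The second derivatives of $w^\top Gw$ are bounded near $(\Delta,1)$, so the first derivatives converge. Differentiating (6) gives

$$-\partial_a\phi(\Delta,1)=\frac{\int\sigma^3(\Delta+q\sigma)^{-2}d\nu}{1-\Delta\int\sigma^2(\Delta+q\sigma)^{-2}d\nu}=\frac1q,$$

where the last step uses $h_q(\nu)=1$. Thus $Q\to q$. ∎

**Proof of Theorem 1.** It suffices to treat a subsequence along which, for each bin, $\tau(P_j)\to\pi_j$ and $\tau(\Sigma P_j)\to\pi_j\sigma_j$ with $\sigma_j\in[0,B]$. By (H), both $|P_jx|^2/p$ and $|P_jv|^2/p$ tend to $\pi_j\sigma_j$ in probability. Hence $K$ and $v$ satisfy the assumptions of Proposition 5 in probability, with

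$$\bar\nu=\sum_j\pi_j\delta_{\sigma_j}. \tag{7}$$

Let $R'$ be $R$ with its eigenvalues rounded down to multiples of $\kappa$. It is a combination of the $P_j$, so $J_q(R';K)-J_q(R';\Sigma)\to0$. Also $J_q(R';\Sigma)\ge1+\eta-O(\kappa)$. By (2), $h_q(\bar\nu)\ge1+\eta/2$ for small $\kappa$.

Since $|\partial_qh_q|\le B^3/\Delta^2$, we get $q^\star(\bar\nu)\ge q+\eta\Delta^2/(2B^3)$. Proposition 5 concludes the proof. ∎

## 4. Optimal estimation for a known Gaussian prior

**Proposition 6.** *For every $\eta>0$, if $v\sim\mathcal N(0,K)$, then $\mathbb P\big(Q(\hat u)\ge q^\star(K)+\eta\big)\to0$, uniformly over $K\in\mathcal K$ and over all randomized estimators $\hat u(Y)$.*

*Proof.* By compactness, we may assume that the spectral distribution of $K$ converges to some $\nu$. Write $\beta=1/\Delta$ and $q=q^\star(\nu)$, and let

$$I_p(\beta)=I(v;Y)/p,\qquad M=\mathbb E[vv^\top\mid Y]/p .$$

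By the I-MMSE relation (Guo et al., 2005), $I_p$ is concave and $I_p'=\frac14(1-\mathbb E\|M\|_F^2)+o(1)$. Define

$$i(\beta)=\frac{\beta(1-q)^2}4+\frac12\int\log(1+\beta q\sigma)\,d\nu .$$

The definition of $q$ gives $1-q=\int\sigma/(1+\beta q\sigma)\,d\nu$. This is the stationarity condition of the last display in $q$, so $i'(\beta)=(1-q^2)/4$.

**Upper bound.** Let $\hat u_0$ be the LAMP estimator built on $K$. Condition (5) holds in probability, so Proposition 5 gives

$$\mathbb E\|M\|_F^2\ge(\mathbb E\,\hat u_0^\top M\hat u_0)^2\ge q^2-o(1).$$

Integrating, for $0\le\beta<\beta'$,

$$I_p(\beta')-I_p(\beta)\le i(\beta')-i(\beta)+o(1). \tag{8}$$

**Lower bound.** Suppose first that $K\succeq\delta I$, and take $\beta'$ large, with corresponding overlap $q'$. Given the sign of $\hat u_0\cdot v$, the estimate $\pm\sqrt{q'p}\,\hat u_0$ has mean squared error $1-q'+o(1)$ per coordinate, and $1-q'\le1/(\beta'q')$. The sign carries at most one bit, so the maximum-entropy bound yields

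$$\liminf I_p(\beta')\ge\frac12\int\log(\beta'q'\sigma)\,d\nu .$$

The difference between this bound and $i(\beta')$ vanishes as $\beta'\to\infty$. With (8), this proves $I_p(\beta)\to i(\beta)$.

For general $K$, let $v'=\sqrt{1-\delta}\,v+\sqrt\delta\,g$ with $g$ standard Gaussian. An observation of $v'$ is the sum of two matrices. One observes $vv^\top/\sqrt p$ with noise variance $(1-\epsilon)\Delta$. The other observes $(v'v'^\top-vv^\top)/\sqrt p$ with independent noise of variance $\epsilon\Delta$. Data processing and the Gaussian capacity bound give

$$I(v';Y')/p\le I_p\big(\beta/(1-\epsilon)\big)+C\beta\delta/\epsilon .$$

Letting $p\to\infty$, then $\delta\to0$, then $\epsilon\to0$, we obtain $I_p\to i$ in this case too.

**Overlap.** By concavity the derivatives converge, so $\mathbb E\|M\|_F^2\to q^2$. If $q=0$, then $\mathbb EQ(\hat u)\le\mathbb E\|M\|_F\to0$.

If $q>0$, expanding the square shows that $\mathbb E\|M-q\hat u_0\hat u_0^\top\|_F^2\to0$. Write $\hat u=a\hat u_0+u_\perp$ with $u_\perp\perp\hat u_0$. Then $\mathbb E(u_\perp\cdot v)^2/p=\mathbb E\,u_\perp^\top Mu_\perp\to0$. Hence $Q(\hat u)\le q+o(1)$ in probability. ∎

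## 5. From an arbitrary estimator back to the covariance

Suppose that our current guess $K$ has too little structure to explain the performance of $\mathcal A$. By Proposition 6, $\mathcal A$ then almost never succeeds on spikes drawn from $\mathcal N(0,K)$, although it succeeds on true spikes. This gives a test with a very small false-alarm rate. The next lemma turns such a test into a direction that points from $K$ towards $\Sigma$.

### 5.1 From a test to a descent direction

Consider a randomized test on pairs of symmetric matrices. Let $P(u)$ be the probability that it accepts two independent observations (1) of the same spike $u$.

**Lemma 7.** *There is a constant $C_0=C_0(\Delta,B)$ with the following property. For all $\eta\in(0,1)$ and $M>0$ there is $\theta>0$ such that, for large $p$, if $\Sigma,K\in\mathcal K$ satisfy*

$$\mathbb E_{\mathcal N(0,\Sigma)}P\ge\eta/2,\qquad\mathbb E_{\mathcal N(0,K)}P\le\theta,$$

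*then from $K$, one sample of $\mathcal N(0,\Sigma)$ and $p^6$ calls to the test, one computes in polynomial time a symmetric matrix $H$ with*

$$\mathbb E\langle H,\Sigma-K\rangle\ge M,\qquad\mathbb E\|H\|_F^2\le C_0 .$$

The constant $C_0$ does not depend on $M$, which is what the reduction needs.

*Proof.* **Level inequalities.** Equip pairs of symmetric matrices with the Frobenius norm. After division by $\sqrt{2\Delta}$, the input of the test is $m(u)+N$, where $N$ is a standard Gaussian vector and

$$m(u)=(uu^\top,uu^\top)/\sqrt{2\Delta p}.$$

Let $t$ equal $1$ if the test accepts and $\theta$ otherwise. Let $F(m)$ be the mean of $t$ on input $m+N$. Then $F$ is smooth with values in $[\theta,1]$, and

$$\nabla F=\mathbb E[tN],\qquad\nabla^2F=\mathbb E[t(NN^\top-I)]. \tag{9}$$

If $U\ge0$ and $\mathbb Ee^{U/C}\le2$, then Jensen's inequality under the density $t/F$ gives $\mathbb E[tU]\le CF\log(2/F)$. With an absolute constant $C$, this applies to $U=(e\cdot N)^2$ for $|e|=1$, and to $U=|N^\top AN-\operatorname{tr}A|$ for $\|A\|_F=1$. Hence, with $L=\log(e/F)$,

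$$|\nabla F|\le CF\sqrt L,\qquad\|\nabla^2F\|_F\le CFL. \tag{10}$$

**A function with large range and bounded Hessian.** On $[\theta,1]$, define

$$\psi(y)=\log\log(e/\theta)-\log\log(e/y).$$

It is increasing and $\psi(\theta)=0$. At $y=F$ we have $\psi'=1/(FL)$ and $|\psi''|\le1/(F^2L)$. By (10), the function $\Psi=\psi\circ F$ satisfies $|\nabla\Psi|\le C$ and $\|\nabla^2\Psi\|_F\le C$, uniformly in $\theta$.

Put $f(u)=\Psi(m(u))$. The differential of $m$ has operator norm at most $C|u|/\sqrt p$. The term of the chain rule that involves the second derivative of $m$ has Frobenius norm at most $C|\nabla\Psi|/\sqrt p$. Thus

$$\|\nabla^2f(u)\|_F\le C(1+|u|^2/p), \tag{11}$$

where $C$ depends only on $\Delta$.

We have $0\le f\le P/\theta$, so $\mathbb E_{\mathcal N(0,K)}f\le1$. Under $\mathcal N(0,\Sigma)$, the event $P\ge\eta/4$ has probability at least $\eta/4$. For $\theta\le\eta/4$ this gives $\mathbb E_{\mathcal N(0,\Sigma)}f\ge\frac\eta4\psi(\eta/4)$. Choose $\theta$ so small that this bound is at least $M+2$.

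**Interpolation.** Let $x\sim\mathcal N(0,\Sigma)$ be the sample. Draw $x'\sim\mathcal N(0,K)$ and $r$ uniform on $[0,1]$, and set

$$u=\sqrt r\,x+\sqrt{1-r}\,x',\qquad H_0=\tfrac12\nabla^2f(u).$$

The Gaussian interpolation formula gives

$$\mathbb E\langle H_0,\Sigma-K\rangle=\mathbb Ef(x)-\mathbb Ef(x')\ge M+1 .$$

By (11), $\mathbb E\|H_0\|_F^2\le C(\Delta,B)$.

**Computation.** Estimate $F$ and the two expectations in (9) at $m(u)$ by averages over $p^6$ independent calls. The vector $N$ has dimension $O(p^2)$, so each error is $O(1/p)$ in $L^4$, in Euclidean or Frobenius norm. The estimate of $F$ lies in $[\theta,1]$, where $\psi'$ and $\psi''$ are Lipschitz.

Substituting the estimates in the chain rule gives a symmetric $H$ with $\mathbb E\|H-H_0\|_F^2=O_\theta(p^{-2})$. Since $\|\Sigma-K\|_F\le B\sqrt p$, both bounds follow for large $p$. ∎

### 5.2 Proof of Theorem 2

On input $(Y,Y')$, our test computes $\hat u=\mathcal A(Y)$ and accepts if

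$$\hat u^\top Y'\hat u/\sqrt p\ge q+\eta/2 .$$

The left side equals $Q(\hat u)$ plus a centered Gaussian variable of variance $2\Delta/p$. Enlarge $C_0$ so that $C_0\ge4B^2/\Delta^2$, and let $M$ be a large constant.

> **Algorithm 2.** Start from $K=I$. Repeat the following at most $\lfloor\varepsilon p/2\rfloor$ times, then give up.
> 1. Set $R=K(\Delta+qK)^{-1}$ and $D=2R-qR^2$. With a fresh sample $x$, compute $\hat J=x^\top Dx/p-\Delta\tau(R^2)$.
> 2. If $\hat J\ge1+2c$, return $R$.
> 3. If $h_q(K)>1+4c$, set $H=-D/\sqrt p$. Otherwise compute $H$ as in Lemma 7, with another fresh sample.
> 4. Replace $K$ by the Frobenius projection of $K+(M/C_0)H$ onto $\mathcal K$.

The projection only shifts and clips eigenvalues, so the running time is polynomial.

Since $\|D\|\le2B/\Delta$, Bernstein's inequality shows that $|\hat J-J_q(R;\Sigma)|\le c$ except with exponentially small probability. All rounds are therefore accurate w.h.p. This proves (a).

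For (b), consider an accurate round that does not return. Then $J_q(R;\Sigma)<1+3c$. There are two cases.

**Case $h_q(K)>1+4c$.** By the equality case of (2),

$$\tau\big(D(K-\Sigma)\big)=h_q(K)-J_q(R;\Sigma)>c .$$

Hence $\langle H,\Sigma-K\rangle\ge c\sqrt p\ge M$ for large $p$, and $\|H\|_F^2\le C_0$.

**Case $h_q(K)\le1+4c$.** For $t\le2$,

$$-\partial_th_t(K)=\tau\big(K^3(\Delta+tK)^{-2}\big)\ge\frac{1-o(1)}{(\Delta+2B)^2}.$$

The choice of $c$ gives $h_{q+\eta/4}(K)<1$, so $q^\star(K)\le q+\eta/4$. By Proposition 6, the test accepts spikes from $\mathcal N(0,K)$ with probability $o(1)$, uniformly in $K$ and $\mathcal A$. It accepts spikes from $\mathcal N(0,\Sigma)$ with probability at least $\eta-o(1)$. Thus Lemma 7 applies.

The projection cannot increase the distance to $\Sigma\in\mathcal K$. In both cases, conditionally on everything before step 3, the new matrix $K^+$ satisfies

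$$\mathbb E\|K^+-\Sigma\|_F^2\le\|K-\Sigma\|_F^2-M^2/C_0 .$$

Initially $\|I-\Sigma\|_F^2\le B^2p$. By optional stopping, the expected number of updates before the first return or inaccurate round is at most $C_0B^2p/M^2$. By Markov's inequality, the procedure gives up with probability at most $2C_0B^2/(\varepsilon M^2)+o(1)$. This is below $\varepsilon$ for $M$ large enough. ∎

### 5.3 Proof of Corollary 3

The argument is the same with or without the restriction to polynomial time, so we drop the subscripts. Let $\gamma<\gamma'$.

Suppose that $\Delta<m_2-e(\gamma)$. Take a nearly optimal estimator $K$ and project it onto $\mathcal K$. By (3), with probability bounded away from zero, $R=K/\Delta$ has $J_0(R;\Sigma)\ge1+\eta$ for some $\eta>0$. Theorem 1 gives weak recovery with one more example. Hence $\Delta(\gamma')\ge m_2-e(\gamma)$.

Conversely, suppose that an estimator achieves weak recovery at $(\gamma,\Delta)$. Then $\mathbb P(Q\ge\eta)\ge2\eta$ for some $\eta>0$ and all large $p$. Fix its examples and regard it as a black box $\mathcal A$. With probability at least $\eta$ over $\Sigma$ and the examples, $\mathcal A$ satisfies the assumption of Theorem 2(b) with $q=0$.

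Apply that theorem with $\varepsilon<\gamma'-\gamma$, and let $K=\Delta R$. By (3), $\tau((K-\Sigma)^2)\le m_2-\Delta$ with probability bounded away from zero. Hence $\Delta(\gamma)\le m_2-e(\gamma')$.

The two inequalities give the claim at every continuity point of $e$. ∎

## 6. Rotationally invariant generators

### 6.1 Achievability

Let $g_p(z)=\tau(\Sigma(z-S)^{-1})$ for $\operatorname{Im}z>0$. Remove one example at a time with the Sherman–Morrison formula and apply (H). This gives, in probability,

$$\tau\big(S(z-S)^{-1}\big)=\frac{g_p}{1-g_p/\gamma}+o(1),\qquad\text{hence}\qquad g_p\to\frac{\omega}{1+\omega/\gamma}.$$

The measures $f\mapsto\tau(\Sigma f(S))$ therefore converge to a probability measure dominated by $B\mu$. Taking imaginary parts identifies its density with (4):

$$\tau(\Sigma f(S))\to\int f\,s\,d\mu\quad\text{for all bounded continuous }f. \tag{12}$$

This is the computation of Ledoit and Péché (2011).

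**Proof of Theorem 4(a).** The measure $\mu$ has no atom away from zero, so (12) also holds for the indicators of the bins. The distribution (7) is then the law of the bin average of $s$. As $\kappa\to0$, these averages converge to $s$ in $L^2(\mu)$. The claim follows from Proposition 5 and the continuity of $q^\star$. ∎

### 6.2 The converse

We must exclude that an estimator gains from the fine structure of the spectrum of $S$. Work under the assumptions of Theorem 4(b), and reveal the spectrum of $\Sigma$ to the statistician.

**Lemma 8.** *For all $q\ge0$ and $\zeta>0$ there is $\varepsilon\in(0,\frac12)$ such that the posterior mean $\Xi$ of $\Sigma$, given $n'=\lfloor(\gamma+\varepsilon)p\rfloor$ examples, satisfies*

$$\limsup\ \mathbb E\big(h_q(\Xi)-h_q(\nu_\gamma)\big)_+\le\zeta .$$

*Proof.* In this proof, $S$ is built from all $n'$ examples. Let $\lambda_i$ be its non-zero eigenvalues, which are almost surely distinct, and $e_i$ the corresponding eigenvectors. By sufficiency and rotational invariance, $\Xi$ equals a constant on $\ker S$. On $e_i$ it has the eigenvalue

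$$a_i=\mathbb E[e_i^\top\Sigma e_i\mid\lambda]\in[0,B].$$

This conditional expectation can be computed with $\Sigma$ fixed. Work in the range of $\Sigma$. Given $\lambda$, the frame $(e_i)$ has density proportional to $\exp(-\frac{n'}2\sum_i\lambda_ie_i^\top\Sigma^{-1}e_i)$ with respect to the Haar measure. Integration by parts along the rotation of the pair $(e_i,e_j)$ gives

$$a_j-a_i=n'(\lambda_i-\lambda_j)\,\mathbb E\big[(e_i^\top\Sigma e_j)(e_i^\top\Sigma^{-1}e_j)\mid\lambda\big].$$

The matrix $\Sigma^{-1/2}S\Sigma^{-1/2}$ is a standard Wishart matrix. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{i\ne j}\sqrt{\lambda_i\lambda_j}\,\frac{|a_i-a_j|}{|\lambda_i-\lambda_j|}\le n'\,\|\Sigma\|_F\ \mathbb E\|\Sigma^{-1/2}S\Sigma^{-1/2}\|_F\le Cp^2. \tag{13}$$

Fix $\delta=2^{-l_0}$. For $l\ge l_0$, let

$$O_l=2^l\sum_I\ \sum_{\lambda_i,\lambda_j\in I}|a_i-a_j|,$$

where $I$ runs over the dyadic bins of length $2^{-l}$ in $[\delta,\infty)$. For a given pair, the sum of $2^l$ over the levels at which it shares a bin is at most $2/|\lambda_i-\lambda_j|$. So (13) gives $\sum_l\mathbb EO_l\le Cp^2/\delta$. Among the first $m$ levels, one therefore has $\mathbb EO_l\le Cp^2/(\delta m)$.

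At this level, fix $\epsilon_1>0$ and split the non-zero eigenvalues into three groups.

- In the bins above $\delta$ holding at least $\epsilon_1p2^{-l}$ eigenvalues, the deviations of the $a_i$ from their bin averages sum to at most $O_l/(\epsilon_1p)$.
- The other bins above $\delta$ hold at most $C\epsilon_1p$ eigenvalues in total, because $\|S\|\le C$ w.h.p.
- By the rank condition, the interval $(0,\delta)$ holds $p\,\mu_{\gamma+\varepsilon}((0,\delta))+o(p)$ eigenvalues.

Let $\bar\Xi$ be the bin average of $\Xi$ at level $l_0+m$. Refining the bins can only reduce the squared error, so

$$\limsup\ \mathbb E\,\tau\big((\Xi-\bar\Xi)^2\big)\le C\Big(\mu_{\gamma+\varepsilon}((0,\delta))+\epsilon_1+\frac1{\epsilon_1\delta m}\Big). \tag{14}$$

The measures $\mu$ and $s\mu$ are weakly continuous in $\gamma$, since their moments are polynomials in $1/\gamma$. They have no atom away from zero, and $\mu(\{0\})$ is continuous in $\gamma$. Choosing $\delta$, then $\epsilon_1$, then $m$, then $\varepsilon$, we can make (14) arbitrarily small. By the Hoffman–Wielandt inequality, $\mathbb E|h_q(\Xi)-h_q(\bar\Xi)|$ is then small too.

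For each bin projector $P_I$, the quantity $\tau(\Xi P_I)$ is the posterior mean of $\tau(\Sigma P_I)$. By (12), $h_q(\bar\Xi)$ converges in probability to a constant, and this constant is continuous in $\varepsilon$. At $\varepsilon=0$ it is at most $h_q(\nu_\gamma)$, by Jensen's inequality for the convex function $\sigma^2/(\Delta+q\sigma)$. Decreasing $\varepsilon$ if necessary completes the proof. ∎

**Proof of Theorem 4(b).** Let $q=q^\star(\nu_\gamma)$, so that $h_q(\nu_\gamma)\le1$. If the claim fails, then for some $\eta>0$ an estimator has $\mathbb P(Q\ge q+\eta)\ge2\eta$ along a subsequence.

Take $c$ from Theorem 2, choose $\zeta<c\eta/2$, and take $\varepsilon$ from Lemma 8. Run Algorithm 2 on this estimator with its examples fixed, and let $E$ be the event that it returns a matrix $R$. As in Sec. 5.3, $\mathbb P(E)\ge\eta(1-\varepsilon)\ge\eta/2$.

Both $E$ and $R$ are functions of $n'$ examples and of independent randomness, and the score is affine in $\Sigma$. Theorem 2(a), inequality (2) and Lemma 8 give

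$$(1+c)\,\mathbb P(E)-o(1)\le\mathbb E[\mathbf 1_EJ_q(R;\Sigma)]=\mathbb E[\mathbf 1_EJ_q(R;\Xi)]\le\mathbb E[\mathbf 1_Eh_q(\Xi)]\le\mathbb P(E)+\zeta+o(1).$$

This contradicts $\zeta<c\eta/2$. ∎

### 6.3 Explicit thresholds

Write $\Delta_c=\int s^2\,d\mu$.

**Orthogonal weights.** Let $\Sigma$ be $\alpha>1$ times a uniformly random projector of rank $k=p/\alpha$. For $n\le k$, the function $s$ equals $\alpha$ on the span of the examples and $(1-\alpha\gamma)/(1-\gamma)$ on its complement. For $n\ge k$, the examples determine $\Sigma$. Therefore

$$\Delta_c=1+\frac{\gamma(\alpha-1)^2}{1-\gamma}\quad(\gamma\le1/\alpha),\qquad\Delta_c=\alpha\quad(\gamma\ge1/\alpha).$$

The curve is convex up to $n=k$, so later examples are worth more than earlier ones until the subspace is known.

**Gaussian weights.** For $\Sigma=WW^\top/k$, multiplying $S$-transforms gives

$$(1+\omega)(1+\alpha\omega)(1+\omega/\gamma)=z\,\omega .$$

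At a point $z=\lambda$ of positive density, this cubic has two conjugate roots and one real root, which we call $-t$. Evaluating its factorization at $\omega=-\gamma$ and using (4) gives $s=\alpha(t-\gamma)$. The optimal shrinkage is thus the real root of

$$s\,(s+\alpha\gamma-1)(s+\alpha\gamma-\alpha)=\alpha\gamma\,\lambda\,(s+\alpha\gamma).$$

For $\alpha=\gamma=1$ we have $\lambda=(t-1)^3/t$ and $|\operatorname{Im}\omega|=(t-1)\sqrt{(4-t)/(4t)}$, with $t\in[1,4]$. Since $d\mu=|\operatorname{Im}\omega|\,d\lambda/(\pi\lambda)$,

$$\Delta_c=\int_1^4(t-1)^2\,\frac{(2t+1)\sqrt{4-t}}{2\pi\,t^{3/2}}\,dt=\frac13+\frac{9\sqrt3}{4\pi}.$$

**The raw empirical covariance can be worse than no prior.** Let the generator be linear, and let $P$ project on the span of the examples. The eigenvectors of $S(Y/\sqrt p-I)$ with non-zero eigenvalue lie in this span and depend on $Y$ only through $PYP$.

Given $\Sigma$ and the examples, $PYP$ is a spiked model with prior $\mathcal N(0,P\Sigma P)$. Along a subsequence, either $\tau(P\Sigma)\to0$ and every overlap in the span vanishes, or Proposition 6 applies after rescaling. In the second case the threshold is $\tau((P\Sigma P)^2)\le\gamma B^2$.

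So for $\gamma B^2<\Delta<1$, the leading such eigenvector has vanishing overlap, although PCA succeeds. Calibrated LAMP has no such regime, since $\int\sigma^2\,d\bar\nu\ge1$ in (7).

## Conclusion and perspectives

For linear generators, the covariance estimate that can be computed from the examples determines what can be recovered about the spike. This holds both statistically and computationally, up to a vanishing change in $\gamma$. For Gaussian weights, the absence of a hard phase found by Aubin et al. (2019) survives learning at every $\gamma>0$.

We do not prove that a hard phase occurs for any ensemble. For discrete or sparse weights, Corollary 3 reduces this question to covariance estimation, which is there a problem of extensive-rank matrix factorization.

The Gaussian assumption cannot simply be removed from Theorem 2. A sufficiently sparse separable prior has $\Sigma=I$, and yet exhaustive search recovers the spike at some $\Delta>1$ (Lelarge and Miolane, 2019). For a given non-linear generator satisfying (H), Theorem 4 therefore provides an achievable overlap only. Whether polynomial-time methods can learn more than its covariance from proportionally many examples remains open.
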